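\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{Convergence of the Relative Interior Rule without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A block-coordinate method minimizes a convex function by repeatedly
re-optimizing one group of variables with the others frozen. When
non-smooth terms or constraints couple the groups, it may stop short of
the optimum. It is nevertheless much used on such problems, notably in
message-passing algorithms for MAP inference \cite{Kol,W07}.

On these problems a block often has many minimizers. Werner and
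Pr\r{u}\v{s}a \cite{WP} (see also \cite{WPD}) showed that taking one from
the relative interior of the set of minimizers makes progress whenever
any choice can. They also proved that the iterates approach the set of
points from which no progress is possible. That theorem assumes that the
chosen minimizer depends continuously on the current point, that the order
is cyclic, and that the iterates are bounded. It gives no rate. To our
knowledge, stronger results concern only particular updates.
Vor\'a\v{c}ek and Werner \cite{VW} treated one single-coordinate update for
an unconstrained maximum of affine functions. Under a boundedness
assumption they proved convergence to a fixed point, with an $O(1/\eps)$
iteration bound, and they showed that the mid-point rule can cycle. Dlask
and Werner \cite{DW} found linear programs whose interior local minima are
all global, but left convergence on them unproved.

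We replace continuity by the requirement that the chosen point lie
\emph{uniformly} inside the set it is chosen from. For polyhedral problems
this gives convergence of every such rule, without boundedness and at an
optimal rate. For general convex functions we show that exact minimization
can fail whatever the rule, and that convergence is restored when ties are
detected up to a tolerance proportional to recent progress.

\section{Main Results}
\label{sec:main}

Let $V$ be a Euclidean space of dimension $d\ge1$, let $X\subseteq V$ be
non-empty, closed and convex, let $f\colon V\to\R$ be convex, and let $\I$
be a finite set of subspaces of~$V$. For $x\in X$ and $I\in\I$, let
$M_I(x)$ be the set of minimizers of $f$ on $X\cap(x+I)$, assumed
non-empty. An exact step, and a step of the relative interior rule, are
\begin{align}
x_{n+1}&\in M_{I_n}(x_n), \label{eq:exact}\\
x_{n+1}&\in \ri M_{I_n}(x_n). \label{eq:ri}
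\end{align}
Unless stated otherwise, the order is essentially cyclic: for some
fixed~$m$, any $m$ consecutive terms of $(I_n)$ include all of~$\I$.

Following \cite{WP}, a point $x$ is an \emph{interior local minimum} if
$x\in\ri M_I(x)$ for all $I\in\I$. For linear~$f$, the \emph{pre-interior
local minima} are the points of those faces of $X$ that have an interior
local minimum in their relative interior. For other $f$ they are defined
by passing to the epigraph. Let $P$ be the set of pre-interior local
minima. We use three facts from \cite[\S2, \S4.2, \S5]{WP}:
\begin{itemize}
\item[(F1)] A step \eqref{eq:ri} from an interior local minimum leads to an
interior local minimum with the same value of~$f$.
\item[(F2)] If $x_1\in P$, then $f$ is constant along every sequence
satisfying~\eqref{eq:exact}.
\item[(F3)] If $x_1\notin P$, then $f$ eventually decreases along every
sequence that satisfies \eqref{eq:ri} and uses each subspace infinitely
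often.
\end{itemize}
In particular, $P$ contains all interior local minima. The convergence
theorem of \cite{WP} concerns bounded cyclic runs with
$x_{n+1}=p_{I_n}(x_n)$, where the maps $p_I\colon X\to X$ are continuous and
$p_I(x)\in\ri M_I(x)$. It says that the distance to $P$ tends to zero.

For $0<\theta\le1$, we call a point $y$ of a convex set $S$
\emph{$\theta$-deep} in $S$ if
\begin{equation}
z\in S,\ \|z-y\|\le1\quad\Longrightarrow\quad y+\theta(y-z)\in S.
\label{eq:deep}
\end{equation}
This is a local form of Minkowski's measure of symmetry \cite{BF}, and it
implies $y\in\ri S$. The mid-point of a segment is $1$-deep. The point of a
half-line at distance $\theta$ from its end is $\theta$-deep. The centroid
of a compact convex set is $1/d$-deep \cite[\S34]{BoF}. If $S$ is closed
and unbounded, the centroid of its intersection with a ball of radius $d+1$
centered in $S$ lies within $d$ of the center, so it is $1/d$-deep in~$S$.
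The update of \cite{VW} is deep, with $\theta$ the ratio of the smallest to
the largest non-zero slope in absolute value.

A sequence $(x_n)$ is \emph{deep} if, for one fixed~$\theta$, every
$x_{n+1}$ is $\theta$-deep in $M_{I_n}(x_n)$. The choices may be
discontinuous, depend on the past, or be made by an adversary. We call the
problem \emph{polyhedral} if $X$ is a polyhedron and $f$ is a maximum of
finitely many affine functions. For exact steps we prove the following.
\begin{itemize}
\item Under the assumptions of \cite{WP}, every limit point is an interior
local minimum, not merely a pre-interior one (Theorem~\ref{th:interior}).
\item On a polyhedral problem, every deep sequence, bounded or not,
satisfies
\begin{equation}
\min\{1,\dist(x_n,P)\}\le C\bigl(f(x_n)-f(x_{n+N})\bigr)
\qquad\text{for all }n,
\label{eq:eb}
\end{equation}
where $C,N$ depend only on the problem, $\theta$ and $m$
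(Theorem~\ref{th:eb}). Unless $f(x_n)\to-\infty$, the distances are
therefore summable and $\min_{j\le n}\dist(x_j,P)=o(1/n)$. No rule has a
better worst-case rate (Theorem~\ref{th:euclid}).
\item If some choice of minimizers solves a polyhedral problem from every
starting point, however slowly, then every deep sequence solves it at a
linear rate (Corollary~\ref{th:linear}).
\end{itemize}

Beyond polyhedral problems, the continuity assumption restricts the problem
and not only the rule. To see this, apply coordinate minimization to
\begin{equation}
\min\Bigl\{\,-a+\frac{u^2-uv+v^2}{1+b}\ \Bigm|\
a,b\ge0,\ a+b\le1,\ |u|,|v|\le1\,\Bigr\}.
\label{eq:example}
\end{equation}
The objective is convex and Lipschitz on this polytope, so it extends to a
convex function on~$\R^4$. If $(u,v)\ne0$, it is decreased by one of the
updates $u\leftarrow v/2$ and $v\leftarrow u/2$. If $u=v=0$ and $a<1$, it is
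decreased by $b\leftarrow0$ followed by $a\leftarrow1$. So $P$ consists of
the global minimum $(1,0,0,0)$ alone. Now start at $(a,b,u,v)=(0,1,1,1)$.
Then $u,v$ stay positive, every coordinate minimizer is unique, and $a,b$
never move. Every exact method converges to $(0,1,0,0)\notin P$, because the
tie in $b$ appears only in the limit.

Some inexactness is thus unavoidable. Fix $\mu\ge0$ and
$\eps_0,\rho,\eta>0$ with $\rho+\eta<1$. Let $p_n$ minimize
$\varphi_n(z)=f(z)+\mu\|z-x_n\|^2$ on $X\cap(x_n+I_n)$, and put
\begin{equation}
\begin{gathered}
g_n=f(x_n)-\varphi_n(p_n),\qquad \eps_n=\rho\,\eps_{n-1}+\eta\,g_n,\\
S_n=\{\,z\in X\cap(x_n+I_n)\mid\varphi_n(z)\le\varphi_n(p_n)+\eps_n\,\}.
\end{gathered}
\label{eq:tol}
\end{equation}
The \emph{tolerant rule} takes for $x_{n+1}$ any $\theta$-deep point
of~$S_n$. In the limiting case $\mu=\eps_0=\eta=0$ it produces the deep
sequences above.

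We call a move from $x\in X$ to $y\in X\cap(x+I)$ \emph{stable} if
$\dist(y,X\cap(x'+I))\to0$ as $x'\to x$ in~$X$. The problem is
\emph{regular} if for every $x\in X$ and $I\in\I$ the move to some point of
$\ri M_I(x)$ is stable. Every problem covered by the convergence theorem of
\cite{WP} is regular: take $y=p_I(x)$. So is the minimization of \emph{any}
convex function on a polyhedron, or on a product of closed convex sets
whose factors are the blocks, because there all moves are stable
(\S\ref{sec:conv}). We prove the following.
\begin{itemize}
\item If $\mu>0$ and the problem is regular, every limit point of the
tolerant rule is in $P$ (Corollary~\ref{th:tolP}). Limit points even
satisfy a condition that can fail at interior local minima
(Theorem~\ref{th:barrier}).
\item Let $\mu=0$ and let the sublevel sets of $f$ on $X$ be bounded. Then
the total error of all block minimizations is finite, and it tends to zero
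with $\eps_0$ and $\eta$ (Lemma~\ref{th:basic}). On a regular problem, the
averages of $\dist(x_n,P)$ tend to zero (Theorem~\ref{th:mean}).
\end{itemize}
For instance, with $\mu>0$ the tolerant rule solves \eqref{eq:example} from
every starting point. We do not know whether regularity can be dropped. Our
constants are large and we have not tried to optimize them.

\section{Limit Points Are Interior Local Minima}

We begin in the setting of \cite{WP}. We often use that a point $y$ of a
convex set $S$ is in $\ri S$ iff for every $z\in S$ there is $t>0$ with
$y+t(y-z)\in S$ \cite[Theorem~6.4]{Roc}; it suffices to test $z$ near~$y$.
The first lemma is the dimension argument of \cite[\S4.2--4.3]{WP}, in the
form we need.

\begin{lemma}
\label{th:finite}
Let $y_0,\dots,y_N\in X$ satisfy $y_{j+1}\in\ri M_{J_j}(y_j)$ and
$f(y_N)=f(y_0)$. Let $J_0,\dots,J_{N-1}\in\I$ split into $d+1$ consecutive
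rounds, each including all of~$\I$. Then $y_N$ is an interior local minimum.
\end{lemma}

\begin{proof}
All $y_j$ have the same value~$c$. For $y\in L=\{x\in X\mid f(x)\le c\}$,
put
\begin{align*}
T(y)&=\{\,v\mid y+tv\in L\text{ for some }t>0\,\},\\
D(y)&=\{\,v\mid y+tv\in L\text{ and }f(y+tv)<c\text{ for some }t>0\,\},
\end{align*}
and let $W(y)$ be the subspace $T(y)\cap-T(y)$. If $f(y)=c$, then
$y\in\ri M_I(y)$ iff $D(y)\cap I=\emptyset$ and $T(y)\cap I\subseteq W(y)$.
If $y'=\lambda y+(1-\lambda)u$ with $u\in L$ and $0<\lambda\le1$, convexity
gives $T(y)\subseteq T(y')$ and $D(y)\subseteq D(y')$.

As $y_j\in M_{J_j}(y_j)$, the segment from $y_j$ to $y_{j+1}$ extends beyond
$y_{j+1}$ within~$L$. Hence $T,D,W$ can only grow along the sequence, and
$y_j-y_{j+1}\in W(y_{j+1})$. If $W(y_j)=W(y_{j+1})$, the segment extends
beyond $y_j$ as well, so $T$ and $D$ do not change either. Since $W$ grows
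at most $d$ times, $T$ and $D$ are constant during some round. Because
$y_{j+1}\in\ri M_{J_j}(y_{j+1})$ for each~$j$, the points of that round are
interior local minima. Now apply (F1).
\end{proof}

\begin{corollary}
\label{th:escape}
If $x\in X\setminus P$, any $(d+1)|\I|$ steps \eqref{eq:ri} from $x$ in
cyclic order decrease~$f$.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{th:finite} and (F1) would contradict (F3).
\end{proof}

To obtain interior limit points, we follow the run backwards from a limit
point.

\begin{theorem}
\label{th:interior}
Let $(x_n)$ be a bounded sequence satisfying~\eqref{eq:ri}. Assume that
either
\begin{itemize}
\item[(a)] $x_{n+1}=p_{I_n}(x_n)$ for continuous maps with
$p_I(x)\in\ri M_I(x)$, or
\item[(b)] $(x_n)$ is deep, and $\dist(z,M_I(x'))\to0$ whenever $I\in\I$,
$z\in M_I(x)$ and $x'\to x$ in~$X$.
\end{itemize}
Then every limit point of $(x_n)$ is an interior local minimum.
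\end{theorem}

\begin{proof}
Let $y$ be a limit point and $N=(d+1)m$. By monotonicity, $f(x_n)\to f(y)$.
Along a suitable subsequence of indices $n$, we have $x_{n+j}\to y_j$ and
$I_{n+j}=J_j$ for $0\le j\le N$, with $y_N=y$. All $y_j$ have value $f(y)$.
By Lemma~\ref{th:finite}, it suffices to show
$y_{j+1}\in\ri M_{J_j}(y_j)$. In case (a) this is immediate.

In case (b), every $z\in M_{J_j}(y_j)$ is a limit of points
$z_n\in M_{J_j}(x_{n+j})$. As $f(z_n)=f(x_{n+j+1})$, we get $f(z)=f(y)$.
Therefore every limit of points of the sets $M_{J_j}(x_{n+j})$ lies in
$M_{J_j}(y_j)$. This applies to $y_{j+1}$. If $\|z-y_{j+1}\|<1$, then by
\eqref{eq:deep} it also applies to $y_{j+1}+\theta(y_{j+1}-z)$.
\end{proof}

\section{Polyhedral Problems}
\label{sec:poly}

Throughout this section the problem is polyhedral. Passing to the epigraph,
with subspaces $I\times\R$, turns each set $M_I(x)$ into an isometric copy
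of itself \cite[\S5]{WP}. This preserves depth and both kinds of minima,
and it does not decrease distances to~$P$. In the proofs we may therefore
assume that $f$ is linear and
\[
X=\{\,x\in V\mid s_i(x)\ge0,\ i=1,\dots,\ell\,\},
\]
where $s_i$ is affine and its linear part $a_i$ has norm at most~$1$.

Hoffman's theorem \cite{Hof} says that the distance from a point to the
solution set of a solvable system of linear inequalities is at most $H$
times the largest violation, with $H$ independent of the right-hand sides.
We fix one $H\ge1$ that serves all systems formed from $\pm a_i$ and
$\pm f$, on $V$ and on each $I\in\I$.

\subsection{Rigid Sets of Constraints}

We call $A\subseteq\{1,\dots,\ell\}$ \emph{$I$-rigid} if every $v\in I$ with
\begin{equation}
f(v)\le0,\qquad a_i(v)\ge0\quad(i\in A)
\label{eq:rigid}
\end{equation}
satisfies all these inequalities with equality. We call $A$ \emph{rigid} if
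it is $I$-rigid for all $I\in\I$. The description of local minima by such
conditions on active constraints goes back to Dlask and Werner;
see~\cite{Dla}.

\begin{lemma}
\label{th:rigid}
Let $A$ be rigid, $x\in X$, and $s_i(x)=0$ for $i\in A$. Then $x\in P$. If
also $s_i(x)>0$ for $i\notin A$, then $x$ is an interior local minimum.
\end{lemma}

\begin{proof}
For $y\in M_I(x)$, the vector $v=y-x$ satisfies~\eqref{eq:rigid}. Thus
$f(y)=f(x)$ and $s_i(y)=0$ for $i\in A$. By induction, no sequence of exact
steps from $x$ decreases~$f$, so $x\in P$ by (F3). Under the additional
assumption, $x-tv\in M_I(x)$ for small $t\ge0$, so $x\in\ri M_I(x)$.
\end{proof}

\begin{lemma}
\label{th:stay}
Let $A$ be $I$-rigid, $\tau>0$ and $x'\in M_I(x)$. If $s_i(x)\le\tau$ for all
$i\in A$, then $s_i(x')\le(1+H)\tau$ for all $i\in A$.
\end{lemma}

\begin{proof}
The vector $x'-x$ violates \eqref{eq:rigid} by at most~$\tau$. So it is
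within $H\tau$ of a solution in~$I$, at which $a_i$ vanishes for $i\in A$.
\end{proof}

\subsection{The Effect of Deep Steps}

The next lemma is the heart of this section. A deep step that gains little
keeps large slacks large. Unless the constraints with small slack form an
$I$-rigid set, it also makes one of those slacks large.

\begin{lemma}
\label{th:step}
There is $\beta\in(0,1)$, depending only on the problem and~$\theta$, with
the following property. Let $x'$ be $\theta$-deep in $M_I(x)$, let
$0<\tau\le1$, and let $f(x)-f(x')\le\beta\tau$. Put
\[
A=\{\,i\mid s_i(x)<\tau\,\},\qquad A'=\{\,i\mid s_i(x')<\beta\tau\,\}.
\]
Then $A'\subseteq A$. If $A'=A$, then $A$ is $I$-rigid.
\end{lemma}

\begin{proof}
There are finitely many pairs $(A,I)$. Hence there is $\gamma\in(0,1]$ such
that, whenever $A$ is not $I$-rigid, some unit vector $v\in I$ satisfies
\eqref{eq:rigid} and has $f(v)\le-\gamma$ or $a_i(v)\ge\gamma$ for some
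$i\in A$. Put $\beta=\theta\gamma/(4H)$. We claim that
\begin{equation}
w\in X\cap(x+I),\ \ f(w)\le f(x),\ \ s_i(w)\ge\gamma\tau
\quad\Longrightarrow\quad i\notin A'.
\label{eq:claim}
\end{equation}
Within $x+I$, the set $M_I(x)$ is defined by the constraints of $X$ and by
$f\le f(x')$. The point $w$ violates these by at most $\beta\tau$, so it is
within $H\beta\tau\le\gamma\tau/2$ of $M_I(x)$. Consequently the set
$\{z\in M_I(x)\mid s_i(z)\ge\sigma\}$, where $\sigma=\gamma\tau/(2H)$, is
non-empty. The point $x'$ violates its constraints by at most~$\sigma$, so
the set contains a point $z$ with $\|z-x'\|\le H\sigma\le1$.
By~\eqref{eq:deep}, $(1+\theta)s_i(x')-\theta s_i(z)\ge0$. Thus
$s_i(x')\ge\theta\sigma/2=\beta\tau$, which proves~\eqref{eq:claim}.

Taking $w=x$ gives $A'\subseteq A$. Suppose $A$ is not $I$-rigid, and let
$w=x+\tau v$ with $v$ as above. From $x$ to $w$, the slacks in $A$ do not
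decrease and the others decrease by at most~$\tau$, so $w\in X$. The case
$f(v)\le-\gamma$ would give $f(x)-f(x')\ge\gamma\tau>\beta\tau$. Hence
$s_i(w)\ge\gamma\tau$ for some $i\in A$, and $i\notin A'$
by~\eqref{eq:claim}.
\end{proof}

\begin{lemma}
\label{th:window}
Let $(x_n)$ be deep, $N=(\ell+1)m$, $0<\tau\le1$, and
$f(x_n)-f(x_{n+N})\le\beta^N\tau$. Then there is a rigid set $A$ such that
$s_i(x_n)<\tau$ for $i\in A$ and $s_i(x_{n+N})\ge\beta^N\tau$ for
$i\notin A$.
\end{lemma}

\begin{proof}
Let $A_j=\{i\mid s_i(x_{n+j})<\beta^j\tau\}$. For $j<N$,
Lemma~\ref{th:step} applies to step $n+j$ with threshold $\beta^j\tau$.
Hence $A_0\supseteq\dots\supseteq A_N$. At most $\ell$ inclusions are
strict, so $A_j$ equals a fixed set $A$ throughout one of the $\ell+1$
rounds of $m$ steps. This set is rigid, and $A_N\subseteq A\subseteq A_0$.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}
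\label{th:eb}
On a polyhedral problem, every deep sequence satisfies~\eqref{eq:eb}, and
all its limit points are interior local minima.
\end{theorem}

\begin{proof}
Write $F_A=\{x\in X\mid s_i(x)=0\text{ for }i\in A\}$. If $F_A=\emptyset$,
the infimum of $\max_{i\in A}s_i$ on $X$ is positive, since it is the
attained value of a linear program. Let $\tau_0\in(0,1]$ be a lower bound
on all these infima. Take $N$ from Lemma~\ref{th:window} and
$C=H\beta^{-N}/\tau_0$.

Let $\Gamma=f(x_n)-f(x_{n+N})$. If $\Gamma\ge\beta^N\tau_0$, then
$C\Gamma\ge1$. Otherwise, take any $\tau\in(\beta^{-N}\Gamma,\tau_0]$.
Lemma~\ref{th:window} gives a rigid set $A$ with $s_i(x_n)<\tau$ for
$i\in A$. The set $F_A$ is non-empty by the choice of~$\tau_0$, and
$F_A\subseteq P$ by Lemma~\ref{th:rigid}. Hence $\dist(x_n,P)\le H\tau$.
Letting $\tau$ decrease to $\beta^{-N}\Gamma$ proves~\eqref{eq:eb}.

Now let $x_{n+N}\to y$ along a subsequence. Then $f(x_n)$ converges. Choose
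$\tau\in(0,1]$ such that $(1+H)^N\tau$ is below every positive $s_i(y)$.
Lemma~\ref{th:window} applies for all large~$n$, and along a further
subsequence it gives the same set~$A$. For $i\notin A$ we get
$s_i(y)\ge\beta^N\tau$. For $i\in A$, Lemma~\ref{th:stay} gives
$s_i(y)\le(1+H)^N\tau$, so $s_i(y)=0$. Lemma~\ref{th:rigid} completes the
proof.
\end{proof}

\begin{corollary}
\label{th:sum}
If $(x_n)$ is deep and $(f(x_n))$ is bounded below, then
$\sum_n\dist(x_n,P)<\infty$. In particular,
$\min_{j\le n}\dist(x_j,P)=o(1/n)$.
\end{corollary}

\begin{proof}
The right-hand sides of \eqref{eq:eb} sum to at most
$CN(f(x_1)-\lim f(x_n))$. For the last claim, bound the minimum by the
average over $n/2\le j\le n$.
\end{proof}

As in the work of Luo and Tseng \cite{LT}, an error bound leads to a linear
rate.

\begin{corollary}
\label{th:linear}
Let the problem have a finite optimal value~$f^*$, and let every interior
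local minimum be global. The latter holds if from every starting point some
sequence \eqref{eq:exact} has $f(x_n)\to f^*$. Then there is $q<1$,
depending only on the problem, $\theta$ and~$m$, such that every deep
sequence satisfies $f(x_n)-f^*=O(q^n)$.
\end{corollary}

\begin{proof}
The sufficient condition follows from (F2). By (F2) and
Lemma~\ref{th:finite}, every point of $P$ has the value of some interior
local minimum, which is~$f^*$. Let $L\ge1$ be a Lipschitz constant of $f$
and $e_n=f(x_n)-f^*$. For large $n$ we have $\dist(x_n,P)\le1$, hence
$e_n\le L\dist(x_n,P)\le LC(e_n-e_{n+N})$.
\end{proof}

The rule used in \cite{DW} takes the mid-point of a segment, or a point at
a fixed distance from the end of a half-line. It is deep, so its objective
values converge linearly on all solvable problems of the class in
\cite[Theorem~1]{DW}. That class includes formulations of maximum flow and
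the dual LP relaxations of weighted vertex cover and Max-2SAT.

\subsection{Sharpness}

The rate in Corollary~\ref{th:sum} is optimal even when there are no ties to
break. The reason is that coordinate minimization can run Euclid's
algorithm.

\begin{theorem}
\label{th:euclid}
Consider cyclic coordinate minimization on the linear program
\[
\min\{\,u+v+w\mid v\le u\le w\le u+v\,\}.
\]
All coordinate minimizers are unique. For every sequence $\delta_n\to0$
there is a starting point such that
$\min_{j\le n}\dist(x_j,P)\ge\delta_n/n$ for infinitely many~$n$.
\end{theorem}

\begin{proof}
The updates are $u\leftarrow\max\{v,w-v\}$, $v\leftarrow w-u$ and
$w\leftarrow u$. By (F2), points of $P$ are fixed by each of them and so
have $v=0$. Thus $\dist(x_j,P)$ is at least the $v$-coordinate of~$x_j$,
which never increases. For $a,b>0$, one round maps $(a+b,b,a+b)$ to the
point of the same form with parameters $(|a-b|,\min\{a,b\})$.

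Let $r_0=1$ and let $r_1$ have the infinite continued fraction
$[0;q_1,q_2,\dots]$. The remainders satisfy $r_{k-1}=q_kr_k+r_{k+1}$ and
$0<r_{k+1}<r_k$. Start from $(a,b)=(r_0,r_1)$. After $q_1+\dots+q_k$ rounds
the parameters are $(r_{k+1},r_k)$. For $n=3(q_1+\dots+q_k)+1$, we obtain
\[
n\min_{j\le n}\dist(x_j,P)\ \ge\ (q_k+1)r_k\ >\ r_{k-1}
\ \ge\ \prod_{j<k}(q_j+1)^{-1}.
\]
The last expression does not depend on~$q_k$. Choose each $q_k$ in turn so
large that $\delta_n$ is below it.
\end{proof}

Continuity cannot replace depth in Corollary~\ref{th:sum}. Minimize $-a$ on
the triangle $a,b\ge0$, $a+b\le1$, where $P=\{(1,0)\}$. With $h=1-a$, the
continuous relative interior choice $b\leftarrow h-h^2/2$ gives
$h\leftarrow h-h^2/2$ in each round, and these values are not summable.
Nor can the conclusion be strengthened to convergence to a single point,
because the mid-point rule can cycle \cite[Proposition~4.1]{VW}.

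\section{General Convex Problems}
\label{sec:general}

We now let $X$ and $f$ be as in \S\ref{sec:main}, and let $(x_n)$ follow the
tolerant rule. Its ingredients are classical: central points of sublevel
sets \cite{Hua}, tolerances against jamming \cite{Zou}, proximal block steps
\cite{Aus}, and non-monotone tests based on running averages \cite{ZH}.
What we exploit is the feedback in~\eqref{eq:tol}. Near a point outside~$P$,
a small tolerance permits a much larger gain, which enlarges the tolerance
in turn.

\subsection{Growth of the Tolerance}

Note that $\eps_n\ge\rho\eps_{n-1}>0$ and $0\le g_n\le\eps_n/\eta$.

\begin{lemma}
\label{th:basic}
For all $n$ and $T$,
\begin{gather}
\mu\|x_{n+1}-x_n\|^2\le4\eps_n/\eta,\qquad
|f(x_{n+1})-f(x_n)|\le5\eps_n/\eta,\label{eq:small}\\
(1-\rho-\eta)\sum_{n=1}^T\eps_n\le
\rho\eps_0+\eta\bigl(f(x_1)-f(x_{T+1})\bigr).\label{eq:sumeps}
\end{gather}
Hence $\sum_n\eps_n<\infty$ if $f$ is bounded below on $X$ or $(x_n)$ has a
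limit point. If $\mu>0$, the diameter of $S_n$ is at most
$2\sqrt{\eps_n/\mu}$.
\end{lemma}

\begin{proof}
On $X\cap(x_n+I_n)$ we have
$\mu\|z-p_n\|^2\le\varphi_n(z)-\varphi_n(p_n)$, by strong convexity if
$\mu>0$ and trivially otherwise. This bounds the diameter. Applied to $x_n$
and $x_{n+1}$, it gives the first part of~\eqref{eq:small}. The second part
follows from
\[
-g_n-\mu\|x_{n+1}-x_n\|^2\le f(x_{n+1})-f(x_n)\le\eps_n-g_n.
\]
Summing the right inequality over $n\le T$ gives
$\sum g_n\le f(x_1)-f(x_{T+1})+\sum\eps_n$. Summing the recursion in
\eqref{eq:tol} gives $(1-\rho)\sum\eps_n\le\rho\eps_0+\eta\sum g_n$.
Together they yield~\eqref{eq:sumeps}.
\end{proof}

A \emph{path} of length $k$ is a sequence $z_0,\dots,z_k\in X$ together with
subspaces $J_1,\dots,J_k\in\I$ such that $z_i-z_{i-1}\in J_i$. The next lemma
shows that the tolerant rule detects a fraction of the decrease along any
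path from the current point. It is a quantitative version of the way moves
are transferred between points of a face in \cite[\S4]{WP}.

\begin{lemma}
\label{th:key}
Let $k\ge1$, $N=km$ and $R\ge1$. There is $K$, depending only on
$N,R,\theta,\rho,\eta$, with the following property. Let
$S_n,\dots,S_{n+N-1}$ have diameter at most~$R$. Let $z_0,\dots,z_k$ be a
path with $z_0=x_n$, and let $0<\lambda\le1$ satisfy
\[
\lambda\bigl(f(z_i)-f(x_n)\bigr)\le\eps_n,\qquad
\mu\lambda^2\|z_i-z_{i-1}\|^2\le\eps_n\qquad(1\le i\le k).
\]
Then $\lambda\bigl(f(x_n)-f(z_k)\bigr)\le K\eps_{n+N}$.
\end{lemma}

\begin{proof}
Subtract a constant so that $f(x_n)=0$. Then $f(z_i)\le\delta$ for all~$i$,
where $\delta=\eps_n/\lambda$. For $n\le j<n+N$, put
\[
c_j=\frac5\eta\sum_{l=n}^j\eps_l,\quad
B=\frac{5N}{\eta\rho^N},\quad
\omega=\frac\theta{R+\theta},\quad
\kappa=\frac\omega{3B},\quad
\lambda_j=\lambda\kappa^{j-n}.
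\]
We have $\eps_n\le c_j\le B\eps_j$. By~\eqref{eq:small},
$|f(x_j)|\le c_j-5\eps_j/\eta$. Therefore
\begin{equation}
\varphi_j(p_j)\ge-c_j,\qquad f\le c_j\ \text{ on }S_j.
\label{eq:levels}
\end{equation}
Let $i=i(j)$ count the moves of the path made before step~$j$. That is,
$i(n)=0$, and $i$ increases by one in step $j$ if $I_j=J_{i+1}$. It reaches
$k$ in some step $j<n+N$. We show that up to that step there are points
$u_j\in X$ with
\begin{equation}
x_j=\lambda_jz_{i(j)}+(1-\lambda_j)u_j,\qquad
\lambda_j\delta+(1-\lambda_j)f(u_j)\le c_j.
\label{eq:inv}
\end{equation}
For $j=n$, take $u_n=x_n$.

Assume \eqref{eq:inv} for~$j$. Put $i'=i(j+1)$ and
$w=\lambda_jz_{i'}+(1-\lambda_j)u_j\in X$. Then
$w-x_j=\lambda_j(z_{i'}-z_{i(j)})\in I_j$ and
$\mu\|w-x_j\|^2\le\eps_n\le c_j$. Convexity and \eqref{eq:inv} give
$f(w)\le c_j-\lambda_j(\delta-f(z_{i'}))$. With \eqref{eq:levels}, we obtain
\begin{equation}
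0\le\varphi_j(w)-\varphi_j(p_j)\le
3B\eps_j-\lambda_j\bigl(\delta-f(z_{i'})\bigr).
\label{eq:star}
\end{equation}
If $i'=k$, then
$-\lambda\kappa^{j-n}f(z_k)\le3B\eps_j\le3B\rho^{-N}\eps_{n+N}$. This proves
the lemma with $K=3B(\kappa\rho)^{-N}$.

Let $i'<k$. By \eqref{eq:star} and convexity of~$\varphi_j$, the point
$w'=p_j+(w-p_j)/(3B)$ is in~$S_j$. Apply \eqref{eq:deep} to the point
$x_{j+1}+(w'-x_{j+1})/R$ of~$S_j$. This shows that
$x_{j+1}=\omega w'+(1-\omega)v'$ for some $v'\in S_j$. As $p_j\in S_j$, it
follows that $x_{j+1}=\kappa w+(1-\kappa)v$ for some $v\in S_j$. Define
$u_{j+1}$, a convex combination of $u_j$ and~$v$, by
\[
(1-\lambda_{j+1})u_{j+1}=\kappa(1-\lambda_j)u_j+(1-\kappa)v.
\]
Then $x_{j+1}=\lambda_{j+1}z_{i'}+(1-\lambda_{j+1})u_{j+1}$, and
\[
\lambda_{j+1}\delta+(1-\lambda_{j+1})f(u_{j+1})
\le\kappa c_j+(1-\kappa)f(v)\le c_j\le c_{j+1}.
\]
This is \eqref{eq:inv} for $j+1$.
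\end{proof}

\subsection{Convergence}
\label{sec:conv}

A path is \emph{stable} if all its moves are. On a polyhedron, every move
from $x$ to $y$ is stable: the point $x'+y-x$ violates the constraints by
$O(\|x'-x\|)$, so Hoffman's theorem applies within $x'+I$. On a product set
the same is seen by taking the current block from $y$ and the other blocks
from~$x'$.

\begin{lemma}
\label{th:growth}
Let $\eps_n\to0$ and let $S_n$ have diameter at most $R$ for large~$n$. Let
$y_0,\dots,y_k$ be a stable path, let $N,K$ be as in Lemma~\ref{th:key}, and
let
\[
\delta>\max_{0\le i\le k}f(y_i)-f(y_0),\qquad 0<\Delta<f(y_0)-f(y_k).
\]
Then $y_0$ has a neighborhood $U$ such that
$\eps_{n+N}\ge\frac{\Delta}{K\delta}\,\eps_n$ for all large $n$ with
$x_n\in U$.
\end{lemma}

\begin{proof}
Given $z_0\in X$, let $z_i$ be the point of $X\cap(z_{i-1}+J_i)$ nearest
to~$y_i$. By stability and induction, $z_i\to y_i$ as $z_0\to y_0$. So for
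$z_0$ in some neighborhood~$U$ of $y_0$ the moves have uniformly bounded
length, $f(z_i)-f(z_0)\le\delta$, and $f(z_0)-f(z_k)\ge\Delta$. Take
$z_0=x_n$ and $\lambda=\eps_n/\delta$. As $\lambda\to0$ and
$\lambda^2/\eps_n\to0$, Lemma~\ref{th:key} applies for large~$n$.
\end{proof}

When $\mu>0$, the steps are too short for the iterates to leave $U$ while the
tolerance is still small.

\begin{theorem}
\label{th:barrier}
Let $\mu>0$ and let $y_0$ be a limit point of $(x_n)$. Every stable path
$y_0,\dots,y_k$ satisfies
\begin{equation}
f(y_0)-f(y_k)\le4K\Bigl(\max_{0\le i\le k}f(y_i)-f(y_0)\Bigr),
\label{eq:barrier}
\end{equation}
where $K$ depends only on $k,m,\theta,\rho,\eta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{th:basic}, $\eps_n\to0$ and the diameter of $S_n$ tends to
zero. Take $N,K$ from Lemma~\ref{th:key} with $R=1$. If \eqref{eq:barrier}
fails, Lemma~\ref{th:growth} applies with $\Delta=4K\delta$ for a
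suitable~$\delta$. So there is $r>0$ such that, for large~$n$,
\begin{equation}
\|x_n-y_0\|<2r\quad\Longrightarrow\quad\eps_{n+N}\ge4\eps_n.
\label{eq:four}
\end{equation}
By \eqref{eq:small} and $\eps_{j+1}\ge\rho\eps_j$, there is a constant $c$
with $\|x_{n+N}-x_n\|\le c\sqrt{\eps_{n+N}}$ for all~$n$. Choose a large $n$
such that $\|x_n-y_0\|<r$ and $2c\sqrt{\eps_j}<r$ for all $j\ge n$.

Suppose that $x_n,x_{n+N},\dots,x_{n+(l-1)N}$ are all closer than $2r$
to~$y_0$. By~\eqref{eq:four},
\[
\|x_{n+lN}-x_n\|\le c\sum_{i=1}^l\sqrt{\eps_{n+iN}}
\le2c\sqrt{\eps_{n+lN}}<r.
\]
Thus $x_{n+lN}$ is also closer than $2r$ to~$y_0$. By induction,
$\eps_{n+lN}\ge4^l\eps_n$ for all~$l$. Since $\eps_n>0$, this contradicts
$\eps_j\to0$.
\end{proof}

\begin{corollary}
\label{th:tolP}
Let $\mu>0$ and let the problem be regular. Then every limit point of
$(x_n)$ is in~$P$. If $(x_n)$ is bounded, then $\dist(x_n,P)\to0$.
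\end{corollary}

\begin{proof}
Let $y_0\in X\setminus P$. By regularity and Corollary~\ref{th:escape}, some
stable path of $(d+1)|\I|$ steps \eqref{eq:ri} from $y_0$ decreases~$f$.
Along it $f$ never increases, so \eqref{eq:barrier} fails and $y_0$ is not a
limit point. The second claim follows by compactness.
\end{proof}

Condition \eqref{eq:barrier} can fail at points of~$P$. Minimize $-a-tb$,
where $0<t<1$, on the triangle $a,b\ge0$, $a+b\le1$. Here $P$ is the edge
$a+b=1$. It consists of interior local minima, so every exact method stops
there. From a point of this edge, the path $(a,b),(a,0),(1,0)$ climbs by
$tb$ and ends $(1-t)b$ below its start. As $K$ does not depend on~$t$, for
small $t$ the tolerant rule with $\mu>0$ converges to the global minimum
$(1,0)$ from every starting point.

It remains to treat $\mu=0$, where each step minimizes $f$ over its block up
to the error~$\eps_n$. Let $G_k(x)$ be the supremum of the decrease in $f$
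over all sequences of $k$ exact steps from~$x$, with any blocks and any
minimizers. By (F2) and Corollary~\ref{th:escape}, for $k\ge(d+1)|\I|$ we
have $G_k(x)=0$ iff $x\in P$.

\begin{theorem}
\label{th:mean}
Let $\mu=0$ and let the sublevel sets of $f$ on $X$ be bounded. Then
$\sum_nG_k(x_n)<\infty$ for every~$k$. If the problem is regular, then also
\[
\lim_{T\to\infty}\frac1T\sum_{n=1}^T\dist(x_n,P)=0.
\]
\end{theorem}

\begin{proof}
A global minimum exists, so $P\ne\emptyset$ and $\sum_n\eps_n<\infty$. On
every $S_n$ we have $f\le f(x_1)+\sum_j\eps_j$. Hence $(x_n)$ is bounded and
the diameters of the sets $S_n$ have a common bound $R\ge1$.
Lemma~\ref{th:key} with $\lambda=1$ gives $G_k(x_n)\le K\eps_{n+km}$, which
proves the first claim.

Now let $k=(d+1)|\I|$ and $N=km$. Fix $r>0$ and $\Lambda>1$. Let $Q$ be the
compact set of points in the closure of $\{x_1,x_2,\dots\}$ at distance at
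least $r$ from~$P$. As in Corollary~\ref{th:tolP}, each point of $Q$ starts a
stable path of length $k$ that decreases $f$ and never increases it. For
such a path, $\delta$ in Lemma~\ref{th:growth} can be arbitrarily small.
Covering $Q$ by finitely many of the resulting neighborhoods, we find $n_0$
such that $\eps_{n+N}\ge\Lambda\eps_n$ whenever $n\ge n_0$ and $x_n\in Q$.
For all other $n$ we still have $\eps_{n+N}\ge\rho^N\eps_n$.

Let $\nu(T)$ be the number of $n\in[n_0,T]$ with $x_n\in Q$. For large~$T$,
\[
\Lambda^{\nu(T)}\rho^{NT}\le\prod_{n=n_0}^T\frac{\eps_{n+N}}{\eps_n}
=\frac{\eps_{T+1}\cdots\eps_{T+N}}{\eps_{n_0}\cdots\eps_{n_0+N-1}}\le1.
\]
Thus the indices with $x_n\in Q$ have upper density at most
$N\log(1/\rho)/\log\Lambda$. Since $\Lambda$ is arbitrary, their density is
zero. The distances are bounded, so the upper limit of their averages is at
most~$r$. Finally, let $r\to0$.
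\end{proof}

\begin{thebibliography}{99}

\bibitem{Aus} A.~Auslender. Asymptotic properties of the Fenchel dual
functional and applications to decomposition problems. \emph{J. Optim.
Theory Appl.} 73, 1992.

\bibitem{BF} A.~Belloni and R.~M. Freund. On the symmetry function of a
convex set. \emph{Math. Program.} 111, 2008.

\bibitem{BoF} T.~Bonnesen and W.~Fenchel. \emph{Theorie der konvexen
K\"orper}. Springer, 1934.

\bibitem{Dla} T.~Dlask. \emph{Block-Coordinate Descent and Local
Consistencies in Linear Programming}. PhD thesis, Czech Technical University
in Prague, 2022.

\bibitem{DW} T.~Dlask and T.~Werner. A class of linear programs solvable by
coordinate-wise minimization. In \emph{LION}, LNCS 12096, 2020.
arXiv:2001.10467.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.

\bibitem{Hua} P.~Huard. Resolution of mathematical programming with
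nonlinear constraints by the method of centres. In J.~Abadie, editor,
\emph{Nonlinear Programming}. North-Holland, 1967.

\bibitem{Kol} V.~Kolmogorov. Convergent tree-reweighted message passing for
energy minimization. \emph{IEEE Trans. PAMI} 28, 2006.

\bibitem{LT} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of
feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46,
1993.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton
University Press, 1970.

\bibitem{VW} V.~Vor\'a\v{c}ek and T.~Werner. Convergence of some convex
message passing algorithms to a fixed point. In \emph{ICML}, 2024.
arXiv:2403.07004.

\bibitem{W07} T.~Werner. A linear programming approach to max-sum problem: a
review. \emph{IEEE Trans. PAMI} 29, 2007.

\bibitem{WP} T.~Werner and D.~Pr\r{u}\v{s}a. Relative interior rule in
block-coordinate minimization. arXiv:1910.09488, 2019.

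\bibitem{WPD} T.~Werner, D.~Pr\r{u}\v{s}a and T.~Dlask. Relative interior
rule in block-coordinate descent. In \emph{CVPR}, 2020.

\bibitem{ZH} H.~Zhang and W.~W. Hager. A nonmonotone line search technique
and its application to unconstrained optimization. \emph{SIAM J. Optim.} 14,
2004.

\bibitem{Zou} G.~Zoutendijk. \emph{Methods of Feasible Directions}.
Elsevier, 1960.

\end{thebibliography}

\end{document}
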